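# Non-backtracking Graph Neural Networks Reduce Over-squashing at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-backtracking graph neural networks (NBA-GNNs) have a larger sensitivity bound than conventional message-passing neural networks (MPNNs) when the depth equals the distance between the two nodes. At that depth, however, no contributing walk can backtrack. In this work, we compare attained sensitivities at every depth. On every graph of maximum degree $\Delta$, whenever a normalized MPNN has sensitivity $S$ for a pair of nodes, one explicit scalar NBA-GNN of the same depth has sensitivity at least $cS^{\gamma}$. Here $\gamma$ is any number above $\log(\Delta-1)/\log(\Delta+1)$, the constant $c>0$ depends only on $\Delta$ and $\gamma$, and the threshold is optimal. When messages depend only on their sender, we determine the depth at which the usual non-backtracking weights can lose their advantage, and we give weights for which a comparison holds at all depths.

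## 1 Introduction

Graph neural networks (GNNs) build node representations by repeatedly aggregating features along edges. As a result, the output at a node may depend only weakly on a distant input. This phenomenon is called over-squashing (Alon & Yahav, 2021) and is commonly measured by the derivative of the output with respect to that input (Topping et al., 2022).

Park et al. (2024) proposed to counter over-squashing with the NBA-GNN, which stores messages on directed edges and does not send them straight back. Their main sensitivity result concerns nodes $i,j$ at distance $T$ and networks of depth $T$. It states that
$$(\widehat A^{T})_{j,i}\le(\tilde C^{\top}\widehat B^{T-1}\tilde C)_{j,i},$$
where $\widehat A$ and $\widehat B$ are normalized adjacency and non-backtracking matrices and $\tilde C$ is an incidence matrix. The two sides are the topological factors in upper bounds on the two Jacobians. On $d$-regular graphs, a shortest path contributes on the order of $(d+1)^{-T}$ and $d^{-T}$, respectively.

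However, this result leaves two questions open. First, a larger upper bound need not mean a larger sensitivity. Second, only shortest paths contribute at depth $T$, and they never backtrack. At greater depth, the MPNN can use many walks that the NBA-GNN discards, so it is unclear which network is favored.

**Contribution.** We compare the largest sensitivities that the two architectures attain, at an arbitrary depth $t\ge T$. Our main result shows that the reduction in the decay exponent seen at $t=T$ persists on all bounded-degree graphs and at all depths. We then study messages that depend only on the sender, as in graph convolutions. For these, the answer depends on the aggregation weights.

In summary:

- We prove a power law between the two sensitivities for all node pairs and depths, with the optimal threshold for the exponent (Proposition 1).
- For sender-only messages with degree weights, we find the sharp range of $t/T$ in which the NBA-GNN is guaranteed an exponential advantage (Proposition 2).
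- With conductance weights, we extend the sender-only comparison to all depths, with the optimal rate and the optimal degree-independent constant (Proposition 3).

## 2 Related works

**Over-squashing of GNNs.** Topping et al. (2022) bound the Jacobian when depth equals distance. Black et al. (2023) and Di Giovanni et al. (2023) give bounds at larger depths and relate them to effective resistance and commute time. These works do not treat non-backtracking updates.

**Non-backtracking and GNNs.** The closest result is that of Park et al. (2024), whose architecture we use. Mathys et al. (2026) exhibit a family of graphs on which non-backtracking propagation has exponentially larger relative influence than adjacency powers. Our comparisons apply to every graph of a given maximum degree, with depth and distance varying independently.

**Random Walks on Trees.** On regular and biregular graphs, erasing the backtracking from a simple random walk yields the non-backtracking walk (Hermon, 2019; Jung & Markowsky, 2019). Jung and Markowsky point out that this fails on general graphs. The erased walk instead follows branch conductances, a classical description of harmonic measure (Lyons et al., 1995; Lyons & Peres, 2016). Our conductance weights come from this description. Virág (2002) compares hitting times with those of a biased walk through Laplace transforms. Lemma 4 is a comparison of this kind for each individual path.

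**Entropy Methods.** The proof of Proposition 1 uses two standard ideas. One is the change of measure behind large-deviation lower bounds (Dembo & Zeitouni, 1998). The other is the replacement of a control policy by a stationary one through its occupation measure (Altman, 1999).

## 3 Non-backtracking Networks of Arbitrary Depth

### 3.1 Motivation from Sensitivity Analysis

Let $\mathcal G$ be a finite, simple, connected graph with degrees $d_v\le\Delta$, where $\Delta\ge3$. Throughout, $i\ne j$ are nodes at distance $T$, and $t\ge T$ is the depth. Both architectures apply the update
$$h_v^{(k+1)}=\phi^{(k)}\Big(h_v^{(k)},\ \sum_uK_{vu}\,\psi^{(k)}\big(h_v^{(k)},h_u^{(k)}\big)\Big),\tag{1}$$
where $K$ is a stochastic matrix on a finite set of states.

Features lie in normed spaces of any dimension. All maps are 1-Lipschitz, and a pair of arguments carries the maximum of its two norms. For smooth scalar maps, this is the condition $\|\nabla\phi^{(k)}\|_1,\|\nabla\psi^{(k)}\|_1\le1$. It is thus the assumption of Park et al. (2024) with unit constants, which isolates the effect of topology. We call the messages *sender-only* if each $\psi^{(k)}$ ignores its first argument.

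An MPNN of depth $t$ starts from $h_v^{(0)}=x_v$ and applies (1) $t$ times with $K=P$, where
$$P_{vu}=\frac1{d_v+\lambda}\quad(u\sim v),\qquad P_{vv}=\frac{\lambda}{d_v+\lambda}.$$
The self-loop weight $\lambda\ge0$ is fixed. The usual choice is $\lambda=1$. Then $P$ is the row-normalized form of $\widehat A$, and $(\widehat A^t)_{ji}=\sqrt{(d_j+1)/(d_i+1)}\,(P^t)_{ji}$.

**Sensitivity.** The sensitivity of a network for $(j,i)$ is the Lipschitz constant of its output $h_j$ in $x_i$, maximized over the other inputs. For smooth networks, it equals $\sup_x\|\partial h_j/\partial x_i\|$.

Call a process *$K$-dominated* if, given its past, it jumps from $v$ to each $u\ne v$ with probability at most $K_{vu}$, and otherwise stays at $v$. The following is an elementary instance of dynamic programming.

**Lemma 1.** *Perturb the initial features in (1) on a set $\mathcal I$ of states, each by at most $\varepsilon$. Then $h_v^{(k)}$ changes by at most $\varepsilon a_k(v)$, where:*

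*(a) for general messages, $a_k(v)$ is the largest probability that a $K$-dominated process from $v$ visits $\mathcal I$ within $k$ steps;*

*(b) for sender-only messages, $a_k(v)$ is the probability that the Markov chain $K$ from $v$ does so.*

*The bounds are attained between the inputs $0$ and $\varepsilon\mathbf 1_{\mathcal I}$ by the respective scalar updates*
$$h_v\leftarrow\sum_uK_{vu}\max(h_v,h_u),\qquad h_v\leftarrow\max\Big(h_v,\sum_uK_{vu}h_u\Big).\tag{2}$$

The proof is in Appendix A.

### 3.2 Method Description

For a directed edge $e=(v,u)$, let $h_e$ be the message that $v$ reads from $u$. The *successors* of $e$ are the edges $f=(u,w)$ with $w\ne v$, written $e\to f$. If $u$ is a leaf, the only successor is $(u,v)$. This is the begrudging update of Park et al. (2024). With $\tilde d_u=\max(d_u,2)$, the edge $e$ has $\tilde d_u-1$ successors.

The *weights* of an NBA-GNN consist of a stochastic matrix $Q$, supported on successors and the diagonal, and a probability vector $R_j$ on the edges leaving each node $j$. A network of depth $t$ sets $h^{(0)}_{(v,u)}=\phi(x_v,x_u)$, applies (1) $t-1$ times with $K=Q$, and outputs
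$$h_j=\sigma\Big(\sum_eR_{je}\,\rho\big(h_e^{(t-1)}\big)\Big).$$
The maps $\phi,\sigma,\rho$ are also 1-Lipschitz. The readout uses incoming messages only, and both architectures have receptive radius $t$.

**Degree Weights.** For $\mu\ge0$, put $R_{je}=1/d_j$ and
$$Q_{ef}=\frac1{\tilde d_u-1+\mu}\qquad\text{for }e=(v,u)\to f,$$
with the remaining mass on the diagonal. The choice $\mu=0$ is the aggregation of the NBA-GCN of Park et al. (2024). Away from leaves, $\mu=1$ gives the off-diagonal entries of their matrix $\widehat B$.

**Conductance Weights.** Suppose that $\mathcal G$ is neither a path nor a cycle. Let $c$ be the decreasing limit of the iteration
$$c_e\leftarrow\frac{C_e}{1+C_e},\qquad C_e=\sum_{e\to f}c_f,\tag{3}$$
started from $c\equiv1$. Put $Q_{ef}=c_f/C_e$ and $R_{je}\propto c_e$. These weights depend only on the graph. On regular and biregular graphs, they equal the degree weights with $\mu=0$.

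**Implementation.** Write $\mathsf S_t^{\rm MP}$ and $\mathsf S_t^{\rm NB}$ for the largest sensitivities for $(j,i)$ at depth $t$, given the weights. Write $\mathsf H_t^{\rm MP}$ and $\mathsf H_t^{\rm NB}$ for their sender-only counterparts.

By Lemma 1, the MPNN values are $a_t(j)$ with $\mathcal I=\{i\}$. The NBA-GNN values are $\sum_eR_{je}a_{t-1}(e)$, with $\mathcal I$ the set of edges incident to $i$. In particular, $\mathsf S_t^{\rm NB}$ is attained for all pairs by the single scalar network
$$h^{(0)}_{(v,u)}=\max(x_v,x_u),\qquad h_e\leftarrow h_e+\sum_{e\to f}Q_{ef}\,\mathrm{ReLU}(h_f-h_e),\qquad h_j=\sum_eR_{je}h_e.\tag{4}$$

## 4 Theoretical Analysis

We first treat general messages, and then turn to sender-only messages.

### 4.1 Sensitivity Analysis at Every Depth

**Proposition 1 (Main result).** *Use degree weights with $0\le\mu<1+\lambda$, and let*
$$\gamma_*=\frac{\log(\Delta-1+\mu)}{\log(\Delta+\lambda)}<1.$$
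*For every $\gamma>\gamma_*$, there is $c=c(\Delta,\lambda,\mu,\gamma)>0$ such that*
$$\mathsf S_t^{\rm NB}\ \ge\ c\,\big(\mathsf S_t^{\rm MP}\big)^{\gamma}$$
*for every graph of maximum degree at most $\Delta$, every pair of nodes, and every depth. No such constant exists for $\gamma<\gamma_*$. For $\mu=0$, no other choice of weights allows $\gamma<\gamma_*$ either.*

Take $\gamma<1$. Whenever the best MPNN sensitivity is at most $e^{-aT}$, the network (4) exceeds it by a factor of at least $ce^{(1-\gamma)aT}$, whatever the width of the MPNN.

For $\lambda=\mu=1$, the exponent $\gamma_*$ maps $(\Delta+1)^{-T}$ to $\Delta^{-T}$. These are the rates found by Park et al. (2024) at $t=T$. For $\lambda=1$, $\mu=0$, and $\Delta=3$, we get $\gamma_*=1/2$. The gain remains when neither network has self-loops.

The proof is in Appendix B. Its main difficulty is that the optimal process in Lemma 1 depends on the time remaining and may retrace its steps. We replace it by a non-backtracking process while adding only $o(T)$ to its entropy cost and its duration.

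### 4.2 Sensitivity Analysis for Sender-only Messages

By Lemma 1, sender-only sensitivities are hitting probabilities. Here backtracking can help, since it lets a walk return from a side branch.

Suppose $2\le\delta\le\tilde d_v\le\Delta$ for all $v$. The choice $\delta=2$ is always allowed. For $0<z\le1$, define $\eta$ and then $\omega$ as the smaller positive roots of
$$\frac1\eta+(\delta-1)\eta=\frac{\delta+\lambda}z-\lambda,\qquad \frac1\omega+\omega=\frac{\Delta+\lambda}z-\lambda-(\Delta-2)\eta.\tag{5}$$
Set $\theta(z)=(\Delta-1)\omega$ and
$$\kappa_{\delta,\Delta}=\sup_{0<z<1}\frac{\log\theta(z)}{\log z}.$$

**Proposition 2 (Degree weights).** *Use degree weights with $\mu=0$. Then $\kappa_{\delta,\Delta}>1$, and the following hold with some $a=a(\delta,\Delta,\lambda,\kappa)>0$.*

*(a) If $\kappa<\kappa_{\delta,\Delta}$, then $\mathsf H_t^{\rm MP}\le4e^{-aT}\mathsf H_t^{\rm NB}$ on every such graph whenever $T\le t\le\kappa T$.*

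*(b) If $\delta<\Delta$ and $\kappa>\kappa_{\delta,\Delta}$, then for every large $T$, some such graph has a pair at distance $T$ with $\mathsf H_t^{\rm MP}\ge e^{aT}\mathsf H_t^{\rm NB}$ at $t=\lfloor\kappa T\rfloor$.*

For $\lambda=1$, evaluating (5) gives $\kappa_{2,3}\approx2.2$ and $\kappa_{2,4}\approx1.6$.

Conductance weights remove the exponential loss in part (b). Let $L$ be the largest number of edges in a sequence $e_1\to e_2\to\cdots$ whose interior nodes all have degree at most two. Thus $L=1$ when the minimum degree is at least three. Define
$$\Gamma(t,T)=\inf_{0<\vartheta\le1}\vartheta^{T}\left(\frac{(\Delta-1)/\vartheta+\lambda+\vartheta}{\Delta+\lambda}\right)^{t}.$$

**Proposition 3 (Conductance weights).** *If $\mathcal G$ is neither a path nor a cycle, conductance weights give, for all pairs and depths,*
$$\mathsf H_t^{\rm MP}\le2L\,\Gamma(t,T)\,\mathsf H_t^{\rm NB},\qquad \Gamma(t,T)\le\exp\Big(-\frac1{2t}\Big(T-\frac{\Delta-2}{\Delta+\lambda}\,t\Big)_+^2\Big).$$
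*No choice of weights improves the exponential rate of $\Gamma$ uniformly over graphs, or replaces $2L$ by a smaller function of $L$ alone.*

Hence the gain is exponential in $T$ while $t/T$ stays bounded below $(\Delta+\lambda)/(\Delta-2)$. At no depth does the MPNN win by more than a factor of $2L$. Both propositions are proved in Appendix C.

## 5 Conclusion

We have extended the sensitivity comparison of Park et al. (2024) from upper bounds at one depth to attained values at all depths. For general messages, non-backtracking reduces the decay exponent by a fixed factor, which we have determined. For sender-only messages on irregular graphs, the choice of weights matters once the depth exceeds a constant multiple of the distance.

The results concern the largest sensitivity over parameters and inputs, and make no claim about training. We have not optimized the constant in Proposition 1, and we leave the endpoint $\gamma=\gamma_*$ open.

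## A Proofs for Section 3

### A.1 Proof of Lemma 1

Define $a_k$ by iterating the relevant update in (2) from $a_0=\mathbf 1_{\mathcal I}$. The Lipschitz conditions and induction bound the change of $h_v^{(k)}$ by $\varepsilon a_k(v)$. Both updates are admissible and positively homogeneous, so they attain this bound.

The second update is the recursion for hitting probabilities. The first can be written as
$$a_{k+1}(v)=a_k(v)+\sum_{u\ne v}K_{vu}\big(a_k(u)-a_k(v)\big)_+ .$$
This is the largest expected value of $a_k$ after one $K$-dominated step, which proves (a) by backward induction. The optimum is attained by the time-inhomogeneous Markov chain that accepts exactly the moves that strictly increase $a_k$. This chain stops on reaching $\mathcal I$. ∎

### A.2 The Computation Tree

Let $\mathcal T$ be the following tree, rooted at a copy of $j$. A copy of a non-leaf $v$ has one neighbor for each neighbor of $v$. A copy of a leaf has two neighbors, both copies of its unique neighbor. From now on, degrees refer to $\mathcal T$, so they lie in $[2,\Delta]$.

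Paths in $\mathcal T$ project to sequences of successors, and the weights $Q,R$ lift to $\mathcal T$. If $j$ is a leaf, each of the two root edges receives weight $1/2$.

Our examples are infinite trees without leaves, and they can be made finite as follows. Cut the tree at distance $t+1$ from the root, take $n\ge2$ copies, and identify corresponding boundary vertices. These vertices then have degree $n$, and the first $t$ levels of each copy are unchanged.

## B Proofs for Section 4.1

The proof has three steps.

1. We introduce an entropy cost for moving faster than the weights allow.
2. We turn the optimal MPNN process into a downward process on $\mathcal T$.
3. We realize this process with the larger weights of the NBA-GNN.

### B.1 Preliminaries

Put
$$M=\Delta+\lambda,\qquad p_v=\frac1{d_v+\lambda},\qquad p'_v=\frac1{d_v-1+\mu},\qquad \Lambda=-\log\mathsf S_t^{\rm MP}.$$
Following a shortest path shows that $0\le\Lambda\le T\log M$. Differentiation shows that $\log(d-1+\mu)/\log(d+\lambda)$ increases for $d\ge2$, so
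$$p_v^{\gamma_*}\le p_v'.\tag{6}$$
All asymptotic notation refers to $T\to\infty$ and is uniform over graphs, pairs, and depths.

A *descent* is a process on $\mathcal T$ that starts at the root and, at each step, stays or moves to a child. It is *admissible* if, at each non-root $v$, it moves to any given child with conditional probability at most $p'_v$.

After its first move, the last edge traversed by an admissible descent projects to a $Q$-dominated process. The descent therefore reaches a copy of $i$ by time $t$ with probability at most $\max_e a_{t-1}(e)$, where $e$ ranges over the edges leaving $j$. Since $R_{je}\ge1/\Delta$, every admissible descent satisfies
$$\mathsf S_t^{\rm NB}\ge\Delta^{-1}\Pr(\text{it reaches a copy of }i\text{ by time }t).\tag{7}$$

For a sub-probability vector $q$, let $\bar q$ be $q$ with its missing mass appended as one more coordinate. Define
$$I_p(q)=\min\{\mathrm{KL}(\bar q\,\|\,\bar k):\ k\text{ a sub-probability vector with entries at most }p\}.$$

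**Lemma 2.** *The function $I_p$ is convex and non-decreasing in each coordinate of $q$. It vanishes if $\max q\le p$. Moreover, for $0<\beta<1$,*
$$I_p(q)\ge2(\max q-p)_+^2,\qquad I_{p^\beta}(q)\le\beta I_p(q).$$

*Proof.* Convexity follows from joint convexity of $\mathrm{KL}$. For monotonicity, transfer the same fraction of one coordinate of $\bar q$ and $\bar k$ to the appended coordinate. This keeps $k$ feasible and does not increase $\mathrm{KL}$, by data processing. The choice $k=q$ gives the vanishing, and Pinsker's inequality gives the first displayed bound.

For the second, take an optimal $k$ and put $k'_w=k_w^\beta q_w^{1-\beta}\le p^\beta$. By Hölder's inequality, the coordinates of $\bar k^\beta\bar q^{1-\beta}$ sum to at most one. Hence $k'$ is a sub-probability vector and $\overline{k'}\ge\bar k^\beta\bar q^{1-\beta}$ coordinatewise. It follows that $\mathrm{KL}(\bar q\|\overline{k'})\le\beta\,\mathrm{KL}(\bar q\|\bar k)$. ∎

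### B.2 Removing Backtracking

Put $b=\lceil\sqrt T\rceil$. Given a level $s$, put $B=\lceil s/b\rceil$ and $n_m=\min(mb,s)$ for $0\le m\le B$.

For a random downward path from the root to level $s$, let $\pi(v)$ be the probability that it contains $v$. Put $r_v(w)=\pi(w)/\pi(v)$ for the children $w$ of $v$. Sums over $v$ below range over vertices of level less than $s$ with $\pi(v)>0$. For these vertices, $r_v$ is a probability vector.

**Lemma 3.** *Suppose $t\le2MT$. There are a level $s\in[T,t]$, a random downward path ending at a copy of $i$ on level $s$, integers $0=t_0\le\dots\le t_B\le t$, and numbers $y_v\in[1,M]$ with the following properties. First,*
$$\sum_v\pi(v)\,\ell_v\le\Lambda+o(T),\qquad\text{where }\ell_v=y_vI_{p_v}(r_v/y_v).\tag{8}$$
*Second, for each $m<B$ and each $u$ on level $n_m$,*
$$\sum_{v\in\mathcal B(u)}\pi(v)\,y_v\le\pi(u)\,(t_{m+1}-t_m),\tag{9}$$
*where $\mathcal B(u)$ consists of $u$ and its descendants of level less than $n_{m+1}$.*

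*Proof.* Lift the optimal chain from Appendix A.1 to a chain $X_0,\dots,X_t$ on $\mathcal T$, with law $\mathbb P$. At a copy of a leaf, split the jump equally between its two neighbors. Every jump from $v$ then has probability at most $p_v$, because $\frac1{2(1+\lambda)}\le\frac1{2+\lambda}$. The endpoint $X_t$ is a copy of $i$ with probability $e^{-\Lambda}$.

*Fixing a schedule.* On this event, let $v_0,\dots,v_s$ be the path from the root to $X_t$. Let $t_m$ be the first time from which $X$ remains in the subtree of $v_{n_m}$. Then $X_{t_m}=v_{n_m}$.

The tuple $(s,t_1,\dots,t_B)$ takes at most $(t+1)^{t/b+2}=e^{o(T)}$ values. Let $\mathbb Q$ be $\mathbb P$ conditioned on ending at a copy of $i$ with the most likely tuple. Then
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\Lambda+o(T).$$
Our random path is $v_0,\dots,v_s$ under $\mathbb Q$.

*Occupation times.* For $v$ with level in $[n_m,n_{m+1})$ and a child $w$ of $v$, put
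$$Y(v)=\sum_{t_m\le k<t_{m+1}}\mathbb Q(X_k=v),\qquad F_v(w)=\sum_{t_m\le k<t_{m+1}}\mathbb Q(X_k=v,\ X_{k+1}=w).$$
During this time window, $X$ crosses every edge of the path from $v_{n_m}$ to $v_{n_{m+1}}$. Thus $F_v(w)\ge\pi(w)$ and $Y(v)\ge\pi(v)$. Set $y_v=\min\{Y(v)/\pi(v),M\}$.

During the same window, $X$ can lie in $\mathcal B(u)$ only if $u=v_{n_m}$. This proves (9).

*Entropy.* Let $q_k$ be the vector of $\mathbb Q$-probabilities of moving to the children of $X_k$, given $X_0,\dots,X_k$. Apply the chain rule for $\mathrm{KL}$, and merge staying and moving to the parent into one outcome. This gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\sum_{k<t}\mathbb E_{\mathbb Q}\,I_{p_{X_k}}(q_k).$$
For each $v$, keep only the terms with $X_k=v$ and $k$ in the window of $v$. Convexity and then monotonicity from Lemma 2 yield
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\sum_vY(v)\,I_{p_v}\Big(\frac{F_v}{Y(v)}\Big)\ge\sum_vY(v)\,I_{p_v}\Big(\frac{\pi(v)\,r_v}{Y(v)}\Big).$$
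If $y_v<M$, the last summand equals $\pi(v)\ell_v$. If $y_v=M$, then $\ell_v=0$, since $1/M\le p_v$. This proves (8). ∎

### B.3 Proof of Proposition 1

Consider the descent that follows a shortest path as fast as admissibility allows. By (7), it gives $\mathsf S_t^{\rm NB}\ge\Delta^{-1}M^{-T}$, which handles bounded $T$. Its expected duration is at most $MT$, so Markov's inequality gives $\mathsf S_t^{\rm NB}\ge1/(2\Delta)$ when $t\ge2MT$.

We may therefore assume that $T$ is large and $t\le2MT$, and apply Lemma 3. Summing (9) gives $\sum_v\pi(v)y_v\le t$. Define
$$g=\frac{1+\lambda-\mu}2,\qquad A=\frac{(M+g)M^4}{2g^2},\qquad \varepsilon_0=\frac g{2A\Delta}.$$

**Case 1: $\Lambda\le\varepsilon_0T$.** For a non-root $v$, put $r_v^*=\max_wr_v(w)$ and $y'_v=r_v^*/p'_v$. Since $r_v^*\ge1/(d_v-1)$, we have $1\le y'_v\le M$. At the root, put $y'_v=1$.

The descent with move probabilities $r_v/y'_v$, stopped on level $s$, is admissible. It visits $v$ with probability $\pi(v)$, stays there for mean time $y'_v$, and ends at a copy of $i$. We claim that every non-root $v$ satisfies
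$$y'_v\le y_v-g/\Delta+A\ell_v.\tag{10}$$
If $y_v\ge(d_v+\lambda-g)r_v^*$, then $y'_v\le y_v-gr_v^*$, which suffices. Otherwise, $r_v^*/y_v-p_v\ge g/M^2$. Lemma 2 then gives $\ell_v\ge2g^2/M^4$, so $A\ell_v\ge M+g$, and (10) holds again.

By (8) and (10), the expected duration is at most
$$t-\frac{g(T-1)}\Delta+A\big(\Lambda+o(T)\big)\le t-\frac{gT}{3\Delta}.$$
By Markov's inequality, the descent finishes by time $t$ with probability at least $gT/(3\Delta t)\ge g/(6\Delta M)$. By (7), $\mathsf S_t^{\rm NB}$ is bounded below by a positive constant. This suffices because $\mathsf S_t^{\rm MP}\le1$.

**Case 2: $\Lambda>\varepsilon_0T$.** Let $\mathbb Q'$ be the law of the descent with move probabilities $q_v=r_v/y_v$, stopped on level $s$. It need not be admissible.

For each non-root $v$, Lemma 2 and (6) provide a vector $k_v$ with entries at most $p'_v$ such that
$$\mathrm{KL}(\bar q_v\|\bar k_v)\le\gamma_*I_{p_v}(q_v).$$
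The construction in Lemma 2 makes $k_v$ vanish wherever $q_v$ does. At the root, take $k_v=q_v$. Let $\mathbb P'$ be the law of the resulting admissible descent, also stopped on level $s$.

The expected time spent at $v$ under $\mathbb Q'$ is $\pi(v)y_v$. The chain rule and (8) therefore give
$$\mathrm{KL}(\mathbb Q'\|\mathbb P')\le\gamma_*\Lambda+o(T).$$

*Duration.* Let $\tau_m$ be the time taken under $\mathbb Q'$ to pass from level $n_m$ to level $n_{m+1}$. By (9), its conditional mean at the start of this passage is at most $t_{m+1}-t_m$. Given the path, $\tau_m$ is a sum of at most $b$ geometric variables with means at most $M$. Hence $\mathbb E\tau_m^2\le2M^2b^2$.

The variables $\tau_m$ minus their conditional means are martingale differences, so their sum has variance at most $2BM^2b^2=O(T^{3/2})$. Put $h=\lceil T^{7/8}\rceil$, and let $\mathcal A$ be the event of reaching level $s$ by time $t+h$. Chebyshev's inequality gives $\mathbb Q'(\mathcal A)=1-o(1)$.

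Data processing gives
$$\mathbb Q'(\mathcal A)\log\frac1{\mathbb P'(\mathcal A)}\le\mathrm{KL}(\mathbb Q'\|\mathbb P')+\log2 .$$
Since $\Lambda=O(T)$, we obtain $\mathbb P'(\mathcal A)\ge e^{-\gamma_*\Lambda-o(T)}$.

*Removing the extra time.* A trajectory of length $t+h$ in $\mathcal A$ makes exactly $s\le t$ moves, so it has at least $h$ idle steps. Delete the first $h$ of them. The resulting trajectory has length $t$ and ends at a copy of $i$. Its $\mathbb P'$-probability is no smaller, because the descent is time-homogeneous.

This map is at most $\binom{t+h}h$-to-one, and $\binom{t+h}h=e^{o(T)}$. By (7),
$$\Delta\,\mathsf S_t^{\rm NB}\ge e^{-\gamma_*\Lambda-o(T)}\ge e^{-\gamma\Lambda}.$$
The last inequality holds for large $T$ because $\Lambda>\varepsilon_0T$.

**Optimality.** On the $\Delta$-regular tree with $t=T$,
$$\mathsf S_T^{\rm MP}=(\Delta+\lambda)^{-T},\qquad \mathsf S_T^{\rm NB}=\Delta^{-1}(\Delta-1+\mu)^{-(T-1)}.$$
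Appendix A.2 with $n=\Delta$ makes this example finite, and $T\to\infty$ excludes $\gamma<\gamma_*$.

For arbitrary weights, $\mathsf S_T^{\rm NB}$ is the product of the weights along the path from $j$ to $i$. These products sum to at most one over the $\Delta(\Delta-1)^{T-1}$ nodes at distance $T$. For some such node, the product is therefore no larger than with degree weights and $\mu=0$. ∎

## C Proofs for Section 4.2

### C.1 Preliminaries

Consider the walk on $\mathcal T$ that moves from $v$ to each neighbor with probability $1/(d_v+\lambda)$ and otherwise stays. For a directed edge $e=(v,w)$ and $0<z\le1$, put
$$\zeta_e(z)=\mathbb E_v[z^{\tau_w};\ \tau_w<\infty],$$
where $\tau_w$ is the hitting time of $w$. Write $f\prec e$ if $f=(u,v)$ with $u\ne w$. Conditioning on the first step gives
$$\zeta_e=\frac z{d_v+\lambda}\Big(1+\lambda\zeta_e+\sum_{f\prec e}\zeta_f\zeta_e\Big),\qquad\text{that is,}\qquad\frac1{\zeta_e}=\frac{d_v+\lambda}z-\lambda-\sum_{f\prec e}\zeta_f.\tag{11}$$
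On the $\delta$-regular tree, $\zeta_e$ equals the root $\eta$ in (5).

For a path $e_0,\dots,e_{s-1}$ from the root, let $N$ be the product of its weights under $R$ and $Q$. Here $Q$ has zero diagonal. We will prove bounds of the form
$$\prod_{k<s}\zeta_{e_k}(z)\le C\vartheta^{s}N\quad\text{for all such paths, with }\vartheta\le1.\tag{12}$$
Such a bound implies
$$\mathsf H_t^{\rm MP}\le Cz^{-t}\vartheta^T\,\mathsf H_t^{\rm NB}.\tag{13}$$

To see this, note that the jumps of the tree walk project to those of $P$, and its holding probabilities are no larger. So $\mathsf H_t^{\rm MP}$ is at most the probability that the tree walk hits a copy of $i$ by time $t$.

Take a union bound over the paths from the root of length $s\le t$ that meet a copy of $i$ only at their endpoint. Each has $s\ge T$. By the strong Markov property and Markov's inequality, its endpoint is hit by time $t$ with probability at most $z^{-t}\prod_k\zeta_{e_k}$. By Lemma 1, the values $N$ of these paths sum to $\mathsf H_t^{\rm NB}$. This proves (13).

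We also use Cramér's theorem (Dembo & Zeitouni, 1998, Section 2.2) in the following form. For i.i.d. real variables $Y_k$ and every real $\alpha$,
$$\lim_{n\to\infty}\frac1n\log\Pr(Y_1+\dots+Y_n\le\alpha n)=\inf_{0<z\le1}\log\big(z^{-\alpha}\,\mathbb Ez^{Y_1}\big).$$

### C.2 Proof of Proposition 2

Let $\eta,\omega,\theta$ be as in Section 4.2, and put
$$U(d)=\frac{d+\lambda}z-\lambda-(d-2)\eta .$$
Then $U(\delta)=\eta+1/\eta$ and $U(\Delta)=\omega+1/\omega$. We first record two bounds.

**The bound $\zeta_e\le\eta$.** The quantity $(1+\lambda\eta+(d-1)\eta^2)/(d+\lambda)$ is non-increasing in $d$, and it equals $\eta/z$ at $d=\delta$. Restrict the expectation defining $\zeta_e$ to $\tau_w\le n$. The first form of (11) bounds the restricted values for $n+1$ in terms of those for $n$. Induction shows that they are all at most $\eta$, and we let $n\to\infty$.

**The bound $\theta\ge(\delta-1)\eta$.** The function
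$$W(d)=\frac{(\delta-1)\eta}{d-1}+\frac{d-1}{(\delta-1)\eta}$$
is strictly convex for $d>1$, and $W(\delta)=U(\delta)$. By (5),
$$(\delta-1)\big(W'(\delta)-U'(\delta)\big)=\frac{1+\lambda}z-\lambda-\eta\ge0 .$$
Hence $W(\Delta)\ge\omega+1/\omega$. Since $x+1/x$ decreases on $(0,1]$, we get $\omega\ge(\delta-1)\eta/(\Delta-1)$, as claimed. The inequality is strict if $\delta<\Delta$. In that case $\theta(1)>1$, because $\eta(1)=1/(\delta-1)$.

**Part (a).** Suppose $\theta\le1$, so that $\omega\le1/2$. For $d\in[\delta,\Delta]$ and $x\in[0,\eta]$, consider
$$G(d,x)=U(d)-x-\omega-\frac{d-1}\theta(1-\omega x).$$
It is affine in $d$ and non-increasing in $x$. Moreover,
$$G(\Delta,x)=0,\qquad G(\delta,\eta)=(1-\omega\eta)\Big(\frac1\eta-\frac{\delta-1}\theta\Big)\ge0.$$
Thus $G\ge0$ throughout.

Given a path, choose any $e_{-1}\prec e_0$. Write $\zeta_k=\zeta_{e_k}$, and let $d_k$ be the degree of the tail of $e_k$. By (11), $1/\zeta_k\ge U(d_k)-\zeta_{k-1}$. Therefore $G(d_k,\zeta_{k-1})\ge0$ implies
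$$(d_k-1)\zeta_k\le\theta\,\frac{1-\omega\zeta_k}{1-\omega\zeta_{k-1}} .$$
The product over $0\le k<s$ telescopes and is at most $2\theta^s$. Since $1/N\le2\prod_k(d_k-1)$, we obtain (12) with $C=4$ and $\vartheta=\theta$.

For $1\le\kappa<\kappa_{\delta,\Delta}$, choose $z$ with $\theta(z)<z^\kappa$. Then (13) proves part (a). As $z\to0$, we have $\theta(z)/z\to(\Delta-1)/(\Delta+\lambda)<1$, so $\kappa_{\delta,\Delta}>1$.

**Part (b).** Take the tree with a doubly infinite path of degree-$\Delta$ vertices and all other degrees equal to $\delta$. Place $i$ and $j$ on this path. Then $\mathsf H_t^{\rm NB}\le(\Delta-1)^{-T}$.

The hitting time of $i$ is distributed as a sum of $T$ i.i.d. passage times, which may be infinite. By (11), their generating function is $\omega(z)$. Apply Cramér's theorem after conditioning each of them to be finite. This gives
$$\liminf_{T\to\infty}\frac1T\log\frac{\mathsf H_t^{\rm MP}}{\mathsf H_t^{\rm NB}}\ge\inf_{0<z\le1}\big(\log\theta(z)-\kappa\log z\big).$$
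The function on the right is continuous. It is positive on $(0,1)$ because $\kappa>\kappa_{\delta,\Delta}$, and at $z=1$ because $\theta(1)>1$. It tends to infinity as $z\to0$. Its infimum is therefore positive. Appendix A.2 with $n=\delta$ gives a finite example. ∎

### C.3 Proof of Proposition 3

Write $\xi_e=\zeta_e(1)$, and let $\bar e$ be the reverse of $e$. By the series and parallel laws, (3) computes the effective conductance to infinity of the branch that starts with $e=(v,w)$. This is the probability that the walk from $w$ never hits $v$ (Lyons & Peres, 2016, Chapter 2). Thus $c_e=1-\xi_{\bar e}$.

**A lower bound on conductances.** Let $n_e\in[1,L]$ be the distance from $v$, through $w$, to the first vertex of degree at least three. The bound $1/c_e\le L+n_e$ holds initially, and (3) preserves it. Indeed, if $n_e=1$, then $C_e\ge1/L$. If $n_e>1$, then $1/c_e=1+1/c_f$ for the unique successor $f$. Hence
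$$c_e\ge\frac1{2L}.\tag{14}$$

**Path weights.** Let $\Sigma_v$ be the sum of $c$ over the edges leaving $v$. At $z=1$, equation (11) reads $1/\xi_e=1+\Sigma_v-c_e$. Applying this to $e$ and to $\bar e$ gives
$$1-\xi_e\xi_{\bar e}=\xi_e\Sigma_v=\xi_{\bar e}\Sigma_w .$$
Also, $c_e/C_e=1-c_e=\xi_{\bar e}$. For a path with vertices $v_0,\dots,v_s$ and last edge $e=e_{s-1}$, these identities give
$$N=\frac{c_e}{\Sigma_{v_0}}\prod_{k<s-1}\xi_{\bar e_k}=\frac{c_e}{\Sigma_{v_{s-1}}}\prod_{k<s-1}\xi_{e_k}=\frac{c_e}{1-\xi_e\xi_{\bar e}}\prod_{k<s}\xi_{e_k}.\tag{15}$$

From now on, $\eta=\eta(z)$ is the root in (5) for $\delta=\Delta$, and $\vartheta=(\Delta-1)\eta$. As $z$ increases through $(0,1]$, so does $\vartheta$, and
$$\frac{\Delta+\lambda}z=\frac{\Delta-1}\vartheta+\lambda+\vartheta.\tag{16}$$

**Lemma 4.** *Every path $e_0,\dots,e_{s-1}=e$ in $\mathcal T$ satisfies*
$$\prod_{k<s}\zeta_{e_k}(z)\le\frac{\vartheta^s}{1-\xi_e\xi_{\bar e}}\prod_{k<s}\xi_{e_k}.$$

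*Proof.* For each directed edge $f$, define
$$D_f=\frac{1-\eta/\zeta_f}{1-\eta^2},\qquad \epsilon_f=\eta\zeta_fD_f .$$
Subtract (11) from the equation for $1/\eta$, and multiply by $\eta/(1-\eta^2)$. If $f$ has tail $v$, this gives
$$D_f=(\Delta-d_v)\chi+\sum_{f'\prec f}\eta\zeta_{f'}D_{f'},\qquad \chi=\frac{\eta/z-\eta^2}{1-\eta^2}=\frac{1+(1+\lambda)\eta}{(\Delta+\lambda)(1+\eta)}.\tag{17}$$

For fixed $z$, the family $(D_f)$ is bounded, since $\zeta_f\ge z/(\Delta+\lambda)$. By (14) and $\eta\le1/(\Delta-1)$, we have $\sum_{f'\prec f}\eta\zeta_{f'}\le1-1/(2L)$. Iterating (17) therefore expresses $D_f$ as a convergent series.

The functions $\chi$, $\eta$, and $\zeta_{f'}$ are nonnegative and non-decreasing in $z$. Hence so are $D_f$ and $\epsilon_f$. By (17), the same holds for $D_f-\epsilon_{f'}$ whenever $f'\prec f$.

Direct calculation gives
$$1-\epsilon_f=\frac{1-\eta\zeta_f}{1-\eta^2}>0,\qquad\frac\eta{\zeta_f}=\frac{1-D_f}{1-\epsilon_f}.$$
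Consequently,
$$\Pi(z):=(1-\epsilon_e)\prod_{k<s}\frac\eta{\zeta_{e_k}}=(1-D_{e_0})\prod_{k=1}^{s-1}\Big(1-\frac{D_{e_k}-\epsilon_{e_{k-1}}}{1-\epsilon_{e_{k-1}}}\Big).$$
Every factor on the right is positive and non-increasing in $z$, so $\Pi(z)\ge\Pi(1)$. Since $\epsilon_e\ge0$,
$$\prod_{k<s}\zeta_{e_k}\le\frac{\eta^s}{\Pi(1)}=\frac{\vartheta^s}{1-\epsilon_e(1)}\prod_{k<s}\xi_{e_k}.$$
Finally, $D_{\bar e}\ge0$ gives $\xi_{\bar e}\ge\eta(1)$. Thus $1-\epsilon_e(1)\ge1-\eta(1)\xi_e\ge1-\xi_e\xi_{\bar e}$. ∎

**The inequality.** Lemma 4, (14), and (15) give (12) with $C=2L$. Substituting (16) into (13) and taking the infimum proves the first claim of Proposition 3.

Let $Z_t$ be a sum of $t$ independent steps equal to $1,0,-1$ with probabilities proportional to $\Delta-1,\lambda,1$. Then $\Gamma(t,T)=\inf_\vartheta\vartheta^T\,\mathbb E\vartheta^{-Z_t}$. Each step has mean $(\Delta-2)/(\Delta+\lambda)$, so Hoeffding's lemma gives the stated bound on $\Gamma$.

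**Optimality of the rate.** Take the $\Delta$-regular tree, made finite with $n=\Delta$, and let $n_T$ be the number of nodes at distance $T$ from $j$. For any weights, the non-backtracking walk meets at most one of these nodes by time $t$. Some such node therefore has $\mathsf H_t^{\rm NB}\le1/n_T$.

Up to time $t$, the distance of the chain $P$ from $j$ can be coupled to dominate $Z$. By symmetry, each of these nodes has $\mathsf H_t^{\rm MP}\ge\Pr(Z_t\ge T)/n_T$. For $T=\lceil\alpha t\rceil$ with fixed $\alpha\in(0,1]$, Cramér's theorem now gives
$$\mathsf H_t^{\rm MP}\ge e^{-o(t)}\,\Gamma(t,T)\,\mathsf H_t^{\rm NB}.$$

**Optimality of the constant.** Take the tree whose root has degree $\Delta$ and whose other vertices have degree three. Replace every edge by a path of length $L$. Each root edge has $c_e=1/(2L)$, so
$$\xi_e=\Big(1+\frac{\Delta-1}{2L}\Big)^{-1}.$$
Make the tree finite with $n=3$, which does not increase $L$. For any weights, some neighbor of the root has $\mathsf H_t^{\rm NB}\le1/\Delta$. Meanwhile, $\mathsf H_t^{\rm MP}\to\xi_e$ as $t\to\infty$. Since $\Gamma\le1$, any valid constant is at least $\Delta\xi_e$, and this tends to $2L$ as $\Delta\to\infty$. ∎
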